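\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Simpler Hardness Proofs for Fair Repetitive Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fair repetitive scheduling, $n$ clients share one machine for $q$ days, and each client has one job per day. The daily orders must be chosen so that no client accumulates too large a cost. Koren, Pinedo and Shabtay recently proved that this problem is NP-hard on three days when the cost of a job is its completion time. We give a simpler proof: a reduction from \textsc{Partition} with a single auxiliary client, in which the partition is recovered from two inequalities. We also give a shorter proof of their second theorem, that the waiting-time version is NP-hard on two days even with day-independent processing times. Both arguments also yield strong NP-hardness, so neither problem has a pseudo-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.
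\end{abstract}

\section{Introduction}
When several clients share a machine, one of them has to be served last. If the same clients return day after day, the scheduler can make up for a late position on one day with an early position on another. Fairness is then a property of the whole planning horizon. This point of view was developed by \cite{heeger} and \cite{hermelin}. In the model of the latter paper, the costs of each client are added over the days, and the largest total is minimized.

A basic question is how many days it takes for this problem to become hard. \cite{koren} showed that three days suffice for completion times and two for waiting times. The main purpose of this paper is to give a simpler proof of their three-day theorem. The earlier reductions use two auxiliary clients, one to bound each side of a partition, and must then show that the cuts made by these clients on different days agree. Our reduction has one auxiliary client and one cut, so this step disappears. For waiting times, we replace the structural lemmas of the original proof by a single identity. Both arguments work equally well for partitions into many parts, and so they give strong NP-hardness for the same numbers of days.

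Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:related} describes the earlier proofs and the ideas we take from them. Sections~\ref{sec:C} and~\ref{sec:W} treat completion times and waiting times, respectively. Section~\ref{sec:summary} collects the consequences and some remaining questions.

\section{Problem Definition}
\label{sec:def}
Write $[n]=\{1,\ldots,n\}$. An instance has $n$ \emph{clients} and $q$ \emph{days}. On day $i$, client $j$ has a job whose \emph{processing time} $p_{ij}$ is a nonnegative integer. A \emph{solution} specifies an order of the clients for each day. The jobs of that day are processed in this order on one machine, from time zero, without preemption or idle time.

The \emph{completion time} $C_{ij}$ is thus the total processing time, on day $i$, of client $j$ and the clients preceding it. The \emph{waiting time} is $W_{ij}=C_{ij}-p_{ij}$. If due dates $d_{ij}$ are given, the \emph{lateness} is $L_{ij}=C_{ij}-d_{ij}$ and the \emph{tardiness} is $T_{ij}=\max\{0,L_{ij}\}$.

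For a criterion $f\in\{C,W,L,T\}$, the \emph{cost} of client $j$ is $F_j=\sum_{i\in[q]}f_{ij}$. The problem of minimizing the largest cost is written $1|rep|\max_j\sum_i f_{ij}$. Its decision version asks, for a given integer $K$, whether there is a \emph{$K$-fair} solution, that is, one with $F_j\le K$ for every client $j$.

\section{Related Work and Research Questions}
\label{sec:related}
For completion times, \cite{hermelin} solved the two-day problem in $O(n\log n)$ time and proved NP-hardness for every fixed $q\ge4$. Their reduction from \textsc{Partition} has two auxiliary clients. Each of them cuts the items into an early and a late set, on a different day. \citet[Theorem~1]{koren} adapted this scheme to three days by letting the two auxiliary clients share a day. Their proof first determines the order of these clients on the shared day. It then uses inclusion--exclusion and an extremal argument to show that no item is late in both cuts, and finally computes the costs of the auxiliary clients.

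For waiting times on two days, \citet[Theorem~2]{koren} again reduce from \textsc{Partition} with two auxiliary clients, and use three lemmas to determine the shape of a $K$-fair solution. We know of no other proofs of these two theorems.
\begin{itemize}
\item Question 1: Can the two theorems be proved without first determining the structure of a $K$-fair solution?
\end{itemize}

Both theorems are stated as \emph{weak} NP-hardness, meaning NP-hardness when numbers are encoded in binary. \cite{koren} leave open whether pseudo-polynomial algorithms exist for fixed $q$, and the recent account of \cite{buchem} also reports only weak hardness for fixed $q$. For completion times, the problem with unary input is W[1]-hard with respect to $q$ \citep{hermelin}, and there is a polynomial-time approximation scheme for every fixed $q$ \citep{segev}.
\begin{itemize}
\item Question 2: Are the two problems strongly NP-hard on three and two days, respectively?
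\end{itemize}

We answer both questions affirmatively, using several known ideas. From \cite{hermelin} we take the device of imposing a deadline on a client through a day on which nobody else has work. Pairs of clients that appear in the same order on two days occur in the exchange argument behind their two-day algorithm.\footnote{Our descriptions of their proofs follow the preliminary version, arXiv:2112.13824. The journal version also proves weak NP-hardness for lateness on two days; we have not compared our constructions with that reduction.} Examining the member of a set that comes last on a given day is also a step in Lemma~2 of \cite{koren}. Our waiting-time instance and its intended schedule are theirs, with more auxiliary clients and different constants; it is the analysis that changes. Separator jobs are a standard tool in reductions from \textsc{3-Partition} \citep{garey}. The only results we use without proof are the hardness of \textsc{Partition} and of \textsc{3-Partition}.

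\section{Hardness of $1|rep|\max_j\sum_i C_{ij}$ on three days}
\label{sec:C}
We start from the following NP-complete problem \citep{karp}. Throughout, the indices $j\in[h]$ are called \emph{items}, and $a(S)=\sum_{j\in S}a_j$ is the \emph{size} of a set $S$ of items. A set that appears in a schedule stands for its members in any order.

\begin{definition}
\textsc{Partition}: The input consists of positive integers $B,a_1,\ldots,a_h$ with $a([h])=2B$. The question is whether $[h]$ can be split into two sets of size $B$.
\end{definition}

The idea is to let one client $x$ cut the items on day~1. The cost of $x$ bounds the size of the items before it. The items after it bound their own size: all of them have been delayed by $x$, and one of them must wait for all the others on day~2.

\begin{theorem}[\citealp{koren}]
\label{thm:C}
The problem $1|rep,q=3|\max_j\sum_i C_{ij}$ is NP-hard.
\end{theorem}
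\begin{proof}
Take an instance of \textsc{Partition} and let $M=2B+1$. Build the following instance, in polynomial time.
\begin{itemize}
\item Each item $j$ is a client with processing times $(a_j,\;Ma_j,\;0)$ on the three days.
\item One further client $x$ has processing times $(MB,\;0,\;MB+B)$.
\item The threshold is $K=2MB+2B$.
\end{itemize}

\emph{Correctness.} ($\Rightarrow$): Let $S,R$ be a partition of the items with $a(S)=a(R)=B$. The table gives an order for each day and upper bounds on the resulting completion times. Each of the last three columns sums to at most $K$.
\[
\begin{array}{c|c|ccc}
\text{day}&\text{order}& j\in S & x & j\in R\\ \hline
1& S,\,x,\,R & B & MB+B & MB+2B\\
2& x,\,R,\,S & 2MB & 0 & MB\\
3& S,\,R,\,x & 0 & MB+B & 0
\end{array}
\]

($\Leftarrow$): In a $K$-fair solution, let $S$ and $R$ be the sets of items before and after $x$ on day~1. Then
\begin{equation}
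\label{eq:S}
K\;\ge\; C_{1x}+C_{3x}\;\ge\; a(S)+2MB+B,
\end{equation}
so $a(S)\le B$. In particular, $R$ is nonempty. Let $j$ be the member of $R$ that comes last on day~2. Then
\begin{equation}
\label{eq:R}
K\;\ge\; C_{1j}+C_{2j}\;\ge\; MB+M\,a(R),
\end{equation}
so $a(R)\le B+2B/M<B+1$. The integers $a(S)$ and $a(R)$ are thus both at most $B$. Their sum is $2B$, so both equal $B$.
\end{proof}

This completes the proof of the three-day theorem. To obtain strong NP-hardness, it is enough to take several copies of $x$ and start from the following strongly NP-complete problem \citep[Problem SP15]{garey}.

\begin{definition}
\label{def:3par}
\textsc{3-Partition}: The input consists of positive integers $B,a_1,\ldots,a_h$, where $h=3m$, $a([h])=mB$, and $B/4<a_j<B/2$ for all $j$. The question is whether $[h]$ can be split into $m$ sets $S_1,\ldots,S_m$ of size $B$.
\end{definition}

\begin{theorem}
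\label{thm:Cstrong}
The problem $1|rep,q=3|\max_j\sum_i C_{ij}$ is strongly NP-hard.
\end{theorem}
\begin{proof}
Take an instance of \textsc{3-Partition} and let $M=mB+1$.
\begin{itemize}
\item Each item $j$ is a client with processing times $(a_j,\;Ma_j,\;0)$.
\item There are $m-1$ \emph{separators} $x_1,\ldots,x_{m-1}$, each with processing times $(MB,\;0,\;MB+B)$.
\item The threshold is $K=m(MB+B)$.
\end{itemize}
The construction takes polynomial time, and all numbers are polynomially bounded in $m$ and $B$.

\emph{Correctness.} ($\Rightarrow$): Given $S_1,\ldots,S_m$, use the order $S_1,x_1,S_2,\ldots,x_{m-1},S_m$ on day~1. On days~2 and~3, put the jobs of length zero first, and the others in the reverse of their day-1 order. Separator $x_k$ has cost $k(MB+B)+(m-k)(MB+B)=K$. An item of $S_k$ has cost at most $kB+(k-1)MB+(m-k+1)MB\le K$.

($\Leftarrow$): Take a $K$-fair solution and renumber the separators in their day-1 order. Fix $k\in[m-1]$, and let $s_k$ be the size of the set of items before $x_k$ on day~1. Whichever of $x_k,\ldots,x_{m-1}$ comes last on day~3 gives
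\[
K\;\ge\; (s_k+kMB)+(m-k)(MB+B),
\]
so $s_k\le kB$. In particular, some items follow $x_k$ on day~1. Whichever of them comes last on day~2 gives
\[
K\;\ge\; kMB+M(mB-s_k),
\]
so $s_k\ge kB-mB/M>kB-1$. Hence $s_k=kB$ for every $k$, and on day~1 the separators cut the items into $m$ sets of size $B$.
\end{proof}

Like the earlier completion-time reductions, ours use jobs of length zero. These can be avoided by replacing each $p_{ij}$ with $(3n+1)p_{ij}+1$ and $K$ with $(3n+1)K+3n$. A cost $F_j$ then becomes $(3n+1)F_j$ plus an integer between $3$ and $3n$, so the same solutions meet the threshold.

\section{Hardness of $1|rep|\max_j\sum_i W_{ij}$ on two days}
\label{sec:W}
For waiting times, the argument is no longer for $m$ parts than for two, so we reduce directly from \textsc{3-Partition} (Definition~\ref{def:3par}). The result contains Theorem~2 of \cite{koren}.

\begin{theorem}
\label{thm:W}
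The problem $1|rep,q=2|\max_j\sum_i W_{ij}$ is strongly NP-hard, even if $p_{1j}=p_{2j}=p_j$ for every client $j$.
\end{theorem}
\begin{proof}
Take an instance of \textsc{3-Partition}.
\begin{itemize}
\item Each item $j$ is a client with $p_j=a_j$.
\item There are $m$ \emph{big} clients $y_1,\ldots,y_m$, each with processing time $2B$.
\item The threshold is $K=P-B$, where $P=3mB$ is the total processing time of one day.
\end{itemize}
The construction takes polynomial time, and no number exceeds $3mB$.

\emph{Correctness.} In any solution, the relation ``precedes on both days'' is a strict partial order on the clients. Let $D(z)$ be the set of clients that precede $z$ on both days. If $z$ is maximal in this partial order, then it waits twice for the members of $D(z)$ and exactly once for each remaining client other than itself. Hence
\begin{equation}
\label{eq:W}
F_z\;=\;P-p_z+\sum_{j\in D(z)}p_j\qquad\text{for every maximal client } z.
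\end{equation}

($\Rightarrow$): Given $S_1,\ldots,S_m$, use the order $S_1,y_1,\ldots,S_m,y_m$ on day~1 and $S_m,y_m,\ldots,S_1,y_1$ on day~2. Each $y_k$ is maximal and has $D(y_k)=S_k$, so its cost is $K$ by~\eqref{eq:W}. The items of $S_k$ wait less than $y_k$ on both days.

($\Leftarrow$): In a $K$-fair solution, \eqref{eq:W} gives $\sum_{j\in D(z)}p_j\le p_z-B$ for every maximal $z$. The right-hand side is negative for an item and equals $B$ for a big client. So only big clients are maximal, and we can assign each item $j$ to a maximal big client $z$ with $j\in D(z)$. Each of the $m$ big clients receives a set of size at most $B$. The sizes add up to $mB$, so all of them equal $B$.
\end{proof}

As in \cite{koren}, the result transfers to due dates by taking $d_{ij}=p_{ij}$, which gives $L_{ij}=T_{ij}=W_{ij}$.

\begin{corollary}
\label{cor:LT}
The problems $1|rep,q=2|\max_j\sum_i L_{ij}$ and $1|rep,q=2|\max_j\sum_i T_{ij}$ are strongly NP-hard, even with day-independent processing times and due dates.
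\end{corollary}

\section{Summary and Open Questions}
\label{sec:summary}
The three-day theorem of \cite{koren} follows from one explicit schedule and inequalities~\eqref{eq:S} and~\eqref{eq:R}. Their two-day theorem follows from identity~\eqref{eq:W}.

Adding a day on which all processing times and due dates are zero changes no cost. Therefore, when processing times may depend on the day, our results give strong NP-hardness for every fixed $q\ge3$ for completion times, and for every fixed $q\ge2$ for waiting times, lateness and tardiness. Unless $\mathrm{P}=\mathrm{NP}$, none of these cases can be solved in pseudo-polynomial time. This answers the first open question of \cite{koren}.

Our reductions do not address the following two cases.
\begin{itemize}
\item The construction of Section~\ref{sec:C} relies on scaling the items differently on different days. It leaves open the question of \cite{koren} about completion times with day-independent processing times.
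\item Adding empty days destroys day-independence. Does Theorem~\ref{thm:W} hold with day-independent processing times for every fixed $q\ge3$?
\end{itemize}

\end{document}
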